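\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{NS}{NS}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\MI}{\mathbb I}
\newcommand{\KL}{\mathbb D_{\mathrm{KL}}}
\newcommand{\LMI}{\mathbb L_n^{\mathrm{MI}}}
\newcommand{\LP}{\mathbb L_n^{\mathrm{Push}}}
\newcommand{\Un}{\mathbb U_n}

\title{A Short Proof of the Error Bounds for Deep Sufficient\\ Representation Learning via Mutual Information}
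\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic risk bound of Zheng, Lin and Huang for mutual information-based sufficient representation learning (MSRL), with the same rate and the same polynomial prefactor. The original proof splits an order-two U-process by the Hoeffding decomposition and develops a chaining inequality for Rademacher chaos. We replace this machinery by an average over pairings of the sample and a single union bound. The outcome is one oracle inequality, which yields both the risk bound and the consistency theorem. It requires no smoothness of the conditional density of the response given a network representation. We also make explicit a hypothesis on the representer class that the original proof uses tacitly, and we resolve a conflict between the prescribed depths and sizes.

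\medskip\noindent
\textbf{Keywords:} Deep neural networks; mutual information; oracle inequality; sufficient dimension reduction; U-statistics
\end{abstract}

\section{Introduction}
A representation $R(X)$ of a predictor $X$ is sufficient for a response $Y$ if it retains everything that $X$ says about $Y$. Finding a low-dimensional representation of this kind is a basic task in supervised learning. In this paper, we revisit the theory of the MSRL estimator of \citet{ZLH}, hereafter ZLH. This estimator maximizes a variational estimate of the mutual information between $Y$ and $R(X)$ over deep neural networks, with a penalty that pushes the law of $R(X)$ towards the uniform distribution.

Linear sufficient representations have been studied since \citet{Li}. Among the neural network methods, \citet{HJLLY} combine distance covariance with a distribution-matching penalty, and \citet{CJQY} use a martingale difference divergence. Like MSRL, both lead to U-processes.

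The main result of ZLH, their Theorem 3.2, bounds the expected excess risk of MSRL. Theirs is the only proof that we know. It splits the excess risk into five terms, one of which contains a U-process. After a Hoeffding decomposition, the linear part is treated by Dudley's inequality. The degenerate part needs a second chaining argument, which rests on decoupling and on a comparison with Gaussian chaos.

Our proof combines two known devices. The first is the representation of a U-statistic as an average of means over disjoint pairs \citep{Hoeffding}. \citet{CLV} use it for first-order risk bounds. For faster rates they turn to the Hoeffding decomposition, because disjoint pairs would require control of the variance of the whole kernel. For MSRL this control is available: it follows from the identity behind the variational formula of \citet{NWJ}. The second device is symmetrization with a negative quadratic offset \citep{LRS}; see \citet{JWYZ} for its place in deep learning theory. From ZLH we keep the comparison of the estimator with a network close to the target, the use of Pinsker's inequality, and the choice of two standard facts about ReLU networks.

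The paper makes three contributions.
\begin{itemize}
\item We prove the risk bound and the consistency theorem of ZLH without the Hoeffding decomposition, decoupling, chaos inequalities or chaining. One elementary lemma controls every random term.
\item We dispense with their assumption that $p_{Y|R}$ is smooth for every network $R$. The stochastic term in our oracle inequality is also the square of theirs.
\item The network that ZLH use to approximate the target violates their own size bound. We admit larger networks as well as theirs, and construct an approximant that fits. Remark \ref{rem} gives the exact relation between the two statements.
\end{itemize}

Section \ref{sec:setup} recalls the estimator and Section \ref{sec:results} states the results. Section \ref{sec:ideas} presents the lemmas on which they rest, and Section \ref{sec:concl} concludes. The supplementary material completes the proofs.

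\section{Mutual information and sufficient representations}\label{sec:setup}
Let $(X,Y)$ have a density on $[0,1]^{d_X}\times[0,1]^{d_Y}$, and let $P_U$ be the uniform distribution on $[0,1]^{d_0}$, where $1\le d_0\le d_X$. The target is a map $R_0:[0,1]^{d_X}\to[0,1]^{d_0}$ such that
\[
Y\perp\!\!\!\perp X\mid R_0(X),\qquad R_0(X)\sim P_U .
\]
For a map $R$, we write $P_R$ and $p_R$ for the law and the density of $R(X)$, and $p_{Y|R}$ for the conditional density of $Y$ given $R(X)$. We write $\mu f=\int f\,d\mu$, and $\|\cdot\|_{L_2}$ refers to Lebesgue measure on a unit cube.

\subsection{Population objective function}
Let $\MI$ denote mutual information and put $K(R)=\KL(P_R\,\|\,P_U)$. For $\lambda\ge0$, the objective is $\mathbb L(R;\lambda)=-\MI(Y;R(X))+\lambda K(R)$. The excess risk is therefore
\[
\cE(R):=\mathbb L(R;\lambda)-\mathbb L(R_0;\lambda)=\MI(Y;X)-\MI(Y;R(X))+\lambda K(R).
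\]

\subsection{Deep neural networks}
A ReLU network alternates affine maps with the componentwise map $\sigma(t)=t\vee0$. Its depth is the number of hidden layers, its width is the number of units in the largest of them, and its size is the number of weights and biases. We fix upper bounds on these three quantities for each of three classes. The classes consist of all networks within the bounds that map
\[
\cN:\ [0,1]^{d_X}\to[0,1]^{d_0},\qquad
\cD:\ [0,1]^{d_Y+d_0}\to[-B_\cD,B_\cD],\qquad
\cQ:\ [0,1]^{d_0}\to[-B_\cQ,B_\cQ].
\]
Here $B_\cD\ge2\log B$ and $B_\cQ\ge\log B$ are fixed, and $1\le B<\infty$ is the constant in the assumptions below. The representer class $\cR$ is $\cN$ or any subset of it. All classes are nonempty. We put
\[
a(\cR)=\inf_{R\in\cR}E\|R(X)-R_0(X)\|_1 .
\]
Let $\cS$ be the sum of the three size bounds, and let $\cL$ be $2$ plus the sum of the three depth bounds.

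\subsection{Empirical objective function}
Let $n\ge2$, and let $Z_i=(X_i,Y_i,U_i)$, $i\le n$, be i.i.d.\ with law $P_{XY}\times P_U$. Define
\begin{align*}
\LMI(D,R)&=\frac1n\sum_iD(Y_i,R(X_i))-\frac1{n(n-1)}\sum_{i\ne j}e^{D(Y_i,R(X_j))}+1,\\
\LP(Q,R)&=\frac1n\sum_iQ(R(X_i))-\frac1n\sum_ie^{Q(U_i)}+1 .
\end{align*}
ZLH omit the constants $+1$, which do not affect the estimator. The MSRL estimator $\hat R$ is a measurable minimizer over $R\in\cR$ of
\[
-\sup_{D\in\cD}\LMI(D,R)+\lambda\sup_{Q\in\cQ}\LP(Q,R).
\]
With $X$ independent of the sample, its two expected $L_1$ errors are
\[
e_1=E\int\big|p_{Y|X}(y|X)-p_{Y|\hat R}(y|\hat R(X))\big|\,dy,\qquad
e_2=E\int|p_{\hat R}(r)-1|\,dr .
\]

\section{Theoretical results}\label{sec:results}
Assumptions \ref{A1}--\ref{A4} are those of ZLH, with the conditions on $p_{Y|R}$, $R\in\cR$, deleted.

\subsection{Consistency}
\begin{assumption}\label{A1}
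$R_0$ and $p_{Y|R_0}$ are continuous, and $1/B\le p_{Y|R_0}\le B$.
\end{assumption}
\begin{assumption}\label{A2}
For all $R\in\cR$, the density $p_R$ is $B$-Lipschitz and $1/B\le p_R\le B$.
\end{assumption}

\begin{theorem}[Consistency]\label{thm:cons}
Let Assumptions \ref{A1} and \ref{A2} hold and fix $\lambda\ge0$. Suppose that all width, depth and size bounds tend to infinity and that $\cS\cL\log\cS\log n=o(n)$. Then $a(\cN)\to0$, and $E\,\cE(\hat R)\to0$ whenever $a(\cR)\to0$.
\end{theorem}

\begin{corollary}\label{cor:cons}
In Theorem \ref{thm:cons}, if $a(\cR)\to0$, then $e_1\to0$, and also $e_2\to0$ when $\lambda>0$.
\end{corollary}

The networks in Theorem 3.1 of ZLH meet these growth conditions. Their widths diverge, their depths are of order $\log n$, and their sizes are of order $n^\theta/\log n$ with $0<\theta<1$.

\subsection{Error bound}
Fix $\beta>0$ and let $s$ be the largest integer strictly below $\beta$. A function on $[0,1]^k$ belongs to $\cH^\beta(A)$ if its partial derivatives of orders $0,\dots,s$ are bounded by $A$, and those of order $s$ are H\"older continuous with exponent $\beta-s$ and constant $A$ in the Euclidean norm.

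\begin{assumption}\label{A3}
The components of $R_0$ and the function $p_{Y|R_0}$ belong to $\cH^\beta(B)$, and $p_{Y|R_0}\ge1/B$.
\end{assumption}
\begin{assumption}\label{A4}
For all $R\in\cR$, we have $p_R\in\cH^\beta(B)$ and $p_R\ge1/B$.
\end{assumption}

For an integer $k\ge1$, put
\[
\rho_k=n^{-\beta/(2\beta+k)},\qquad M_k=n^{k/(4\beta+2k)},
\qquad\text{so that}\qquad M_k=\sqrt n\,\rho_k,\quad M_k^{-2\beta/k}=\rho_k .
\]
With a fixed constant $C_2>0$, the width, depth and size functions of ZLH are
\begin{gather*}
\tilde W(k)=114(s+1)^2k^{s+1},\qquad
\tilde L(k)=21(s+1)^2\lceil M_k\log_2(8M_k)\rceil,\\
\tilde S(k)=C_2(s+1)^6k^{2s+2}\lceil M_k(\log_2n)^{-3}\rceil .
\end{gather*}

\begin{NS}\label{NS1}
The bounds for $\cN$ are $d_0\tilde W(d_X)$, $\tilde L(d_X)+3$ and $4d_0\tilde S(d_X)\,\rho_{d_X}^{-1/2}$.
\end{NS}
\begin{NS}\label{NS2}
The bounds for $\cD$ and $\cQ$ are $\tilde W(k)$, $\tilde L(k)$ and $\tilde S(k)$, with $k=d_Y+d_0$ and $k=d_0$ respectively.
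\end{NS}

These are conditions (NS4)--(NS6) of ZLH, except that the factor $\rho_{d_X}^{-1/2}\ge1$ allows larger representers. Let $d=(d_Y+d_0)\vee d_X$. Their prefactor and rate are
\[
\gamma=d^{s+1},\qquad
\xi_n^2=\rho_{d_X}^{\beta\wedge1}\vee\rho_d
=n^{-\min\left\{\frac{\beta(\beta\wedge1)}{2\beta+d_X},\,\frac{\beta}{2\beta+d}\right\}} .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. As in the proof of ZLH, they depend only on $\beta$, $B$ and the fixed numbers $B_\cD,B_\cQ,C_2$. They never depend on $n$, $\lambda$ or the dimensions.

\begin{theorem}[Non-asymptotic risk bound]\label{thm:main}
Under Assumptions \ref{A3} and \ref{A4}, (NS\ref{NS1}) and (NS\ref{NS2}),
\begin{align}
E\,\cE(\hat R)&\le C(\lambda\vee2)\{\gamma^2\rho_d+a(\cR)^{\beta\wedge1}\},\label{eq:general}\\
a(\cN)&\le C\gamma^2\rho_{d_X}.\label{eq:aN}
\end{align}
Hence, if $\cR$ is $\cN$ or any subclass for which $a(\cR)$ obeys the bound \eqref{eq:aN}, then
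\begin{equation}\label{eq:main}
E\{\mathbb L(\hat R;\lambda)-\mathbb L(R_0;\lambda)\}\le C(\lambda\vee2)\gamma^2\xi_n^2 .
\end{equation}
\end{theorem}

\begin{corollary}[Non-asymptotic error bounds]\label{cor:main}
Under the conditions for \eqref{eq:main}, we have $e_1\le C(\lambda\vee2)^{1/2}\gamma\xi_n$ and, for $\lambda>0$, $e_2\le C\{(\lambda\vee2)/\lambda\}^{1/2}\gamma\xi_n$.
\end{corollary}

\begin{remark}[Relation to the statement in ZLH]\label{rem}
Inequality \eqref{eq:main} is the conclusion of their Theorem 3.2. Two points in its hypotheses need care.

(i) Constant maps are networks and have no density. If $\cR$ is read as the class of \emph{all} networks with the given parameters, then Assumptions \ref{A2} and \ref{A4} fail and the theorems hold vacuously. This is why we allow subclasses. A subclass must then be required to approximate $R_0$. For example, if $X$ is uniform and $R_0(x)=x_1$, every class of coordinate projections satisfies both assumptions, but $\{x\mapsto x_2\}$ has excess risk $\MI(Y;X)$ for all $n$. In proving their Lemma B.5, ZLH take $\cR$ to contain the standard network approximant of $R_0$. This gives $a(\cR)\to0$ in the continuous case and the bound \eqref{eq:aN} for $a(\cR)$ in the H\"older case. With their architecture and this tacit hypothesis, our theorems give exactly their conclusions.

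(ii) In the H\"older case that approximant has depth of order $M_{d_X}\log n$, whereas their size bound is of order $M_{d_X}/\log^3n$. A network has more parameters than layers, so the approximant is inadmissible for large $n$. For the same reason the prescribed depths must be read as upper bounds. The extra factor in (NS\ref{NS1}) makes room for an equally accurate network, so that \eqref{eq:aN} is proved and not assumed. Without that factor, our proof gives \eqref{eq:aN} only up to $(\log n)^{8\beta/d_X}$. The discriminators need no enlargement.
\end{remark}

\section{A high-level description of the proofs}\label{sec:ideas}

\subsection{Error decomposition}
The starting point is that the gap in the variational formula behaves like a squared distance.

\begin{lemma}\label{lem:gap}
Let $P$ and $\mu$ be probability measures with $dP=e^u\,d\mu$, and let $|u|,|f|\le b$. Then
\[
\KL(P\,\|\,\mu)-(Pf-\mu e^f+1)=P\{e^{f-u}-1-(f-u)\}\ge0 .
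\]
Up to factors depending only on $b$, this gap equals each of $P(f-u)^2$, $\mu(f-u)^2$ and $\mu(e^f-e^u)^2$.
\end{lemma}

\begin{proof}
The identity holds because $\KL(P\,\|\,\mu)=Pu$ and $Pe^{f-u}=\mu e^f$. On a bounded interval, the functions $(e^t-1-t)/t^2$, $(e^t-1)/t$ and $e^t$ lie between positive constants.
\end{proof}

Since $R_0(X)$ is uniform, $p_Y(y)=\int p_{Y|R_0}(y|r)\,dr$. Put $D_0(y,r)=\log\{p_{Y|R_0}(y|r)/p_Y(y)\}$ and
\[
\varepsilon_\cD=\inf_{D\in\cD}\|D-D_0\|_{L_2},\qquad
\varepsilon_\cQ=\sup_{R\in\cR}\inf_{Q\in\cQ}\|Q-\log p_R\|_{L_2}.
\]

\begin{lemma}[Oracle inequality]\label{lem:oracle}
Suppose that the functions $p_{Y|R_0}(y|\cdot)$, $y\in[0,1]^{d_Y}$, and $p_R$, $R\in\cR$, take values in $[1/B,B]$ and have a common modulus of continuity $\omega$ for the norm $\|\cdot\|_1$. Then
\[
E\,\cE(\hat R)\le C(\lambda\vee2)\Big\{\frac{\cS\cL\log\cS\log n}{n}+\varepsilon_\cD^2+\varepsilon_\cQ^2
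+\inf_{R\in\cR}E\,\omega\big(\|R(X)-R_0(X)\|_1\big)\Big\}.
\]
\end{lemma}

Both theorems follow by inserting the network parameters. The corollaries then follow as in ZLH. Indeed, $\MI(Y;X)-\MI(Y;R(X))$ is the expected Kullback--Leibler divergence of $p_{Y|X}(\cdot|X)$ from $p_{Y|R}(\cdot|R(X))$. Pinsker's inequality $\|p-q\|_{L_1}^2\le2\KL(p\,\|\,q)$ and Jensen's inequality therefore give
\[
e_1^2+\lambda e_2^2\le2E\,\cE(\hat R).
\]

\subsection{A maximal inequality by pairing}
For a kernel $g$, not necessarily symmetric, put
\[
\Un g=\frac1{n(n-1)}\sum_{i\ne j}g(Z_i,Z_j),
\]
and let $\nu$ be the law of $(Z_1,Z_2)$. A sample mean is the special case in which $g$ ignores its second argument. Recall that the pseudo-dimension of a class $\cG$ is the VC dimension of the sets $\{(w,t):g(w)>t\}$, $g\in\cG$. All classes below are separable in the uniform norm, so their suprema are measurable.

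\begin{lemma}\label{lem:max}
Let $\cG$ be a class of kernels with values in $[-1,1]$ and pseudo-dimension at most $V$, where $V\ge1$. For $0<t\le1$ and a universal constant $C$,
\[
E\sup_{g\in\cG}\big\{|\Un g-\nu g|-t\,\nu g^2\big\}\le\frac{CV\log n}{tn}.
\]
\end{lemma}

By Lemma \ref{lem:gap}, the term $t\,\nu g^2$ is a small multiple of the quantities that we wish to bound, so it can be absorbed. This is how Lemma \ref{lem:oracle} is obtained.

\section{Conclusion}\label{sec:concl}
We have derived the guarantees for MSRL from an identity for the variational gap and a union bound over independent pairs. The degenerate part of the U-process never has to be isolated. The regularity of $p_R$ on the representer class remains a strong assumption, here as in ZLH. It would be useful to remove it, perhaps by adding noise to the representation before the penalty is computed.

\appendix
\section*{Supplementary Material}
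Section \ref{app:main} proves the main results. Section \ref{app:supp} states the three published facts that they use and proves the supporting lemmas.

\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Write $f(x,y)=D(y,R(x))$ and $f_0(x,y)=D_0(y,R_0(x))$. By sufficiency, $e^{f_0}$ is the density of $P_{XY}$ with respect to $P_X\times P_Y$, and $|f_0|\le2\log B$. Lemma \ref{lem:gap} applies, with $u=f_0$ and $u=\log p_R$ respectively, to the gaps
\[
G(D,R)=\MI(Y;X)-E\,\LMI(D,R),\qquad H(Q,R)=K(R)-E\,\LP(Q,R).
\]
Note that $G(D_0,R_0)=0$ and $H(0,R)=K(R)$. The lemma also applies to the law of $(Y,R(X))$ and the product of its marginals, since $p_{Y|R}$ is an average of $p_{Y|X}$ and so lies in $[1/B,B]$. This gives
\begin{equation}\label{eq:G}
G(D,R)\ge\MI(Y;X)-\MI(Y;R(X)).
\end{equation}

\emph{Step 1: the random terms.} Consider the kernels whose values at $(Z_1,Z_2)$ are
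\[
g_1=(f-f_0)(X_1,Y_1),\quad g_2=(e^f-e^{f_0})(X_2,Y_1),\quad g_3=Q(R(X_1)),\quad g_4=e^{Q(U_1)}-1 .
\]
Then
\[
G_n(D,R):=\LMI(D_0,R_0)-\LMI(D,R)=\Un(g_2-g_1),\qquad \LP(Q,R)=\Un(g_3-g_4),
\]
and these have means $G$ and $K-H$. By Lemma \ref{lem:gap}, $\nu g_1^2+\nu g_2^2\le CG$ and
\[
\nu g_3^2+\nu g_4^2\le C\|Q\|_{L_2}^2\le C\|Q-\log p_R\|_{L_2}^2+C\|\log p_R\|_{L_2}^2\le C(H+K).
\]
Applying an increasing function or subtracting a fixed function does not increase pseudo-dimension. By Lemma \ref{lem:pdim}, each $g_j$ therefore ranges over a class of pseudo-dimension at most $C\cS\cL\log\cS$. Also $|g_j|\le C$. Apply Lemma \ref{lem:max} to the four rescaled classes, with $t$ a small constant. We obtain random variables $\Delta_1,\Delta_2$, with means at most $C\cS\cL\log\cS\log n/n$, such that for all $D\in\cD$, $Q\in\cQ$ and $R\in\cR$,
\begin{equation}\label{eq:dev}
|G_n-G|\le\tfrac12G+\Delta_1,\qquad |\LP-(K-H)|\le\tfrac12(K+H)+\Delta_2 .
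\end{equation}

\emph{Step 2: comparison.} The estimator minimizes $T(R)=\inf_{D\in\cD}G_n(D,R)+\lambda\sup_{Q\in\cQ}\LP(Q,R)$. Fix $R\in\cR$ and put $\Delta=\Delta_1+\lambda\Delta_2$. By \eqref{eq:G}, \eqref{eq:dev} and $H\ge0$,
\begin{equation}\label{eq:basic}
\tfrac12\cE(\hat R)-\tfrac32\lambda\inf_{Q\in\cQ}H(Q,\hat R)-\Delta
\le T(\hat R)\le T(R)
\le\tfrac32\inf_{D\in\cD}G(D,R)+\tfrac32\lambda K(R)+\Delta .
\end{equation}

\emph{Step 3: the remaining terms.} Lemma \ref{lem:gap} gives $\inf_QH(Q,\hat R)\le C\varepsilon_\cQ^2$. Put $w=E\,\omega(\|R(X)-R_0(X)\|_1)$. Since $R_0(X)$ is uniform, $Ep_R(R_0(X))=1$. Hence $\log t\le t-1$ gives
\[
K(R)=E\log p_R(R(X))\le E\{p_R(R(X))-p_R(R_0(X))\}\le w .
\]
Finally, write
\[
f-f_0=(D-D_0)(y,R(x))+\{D_0(y,R(x))-D_0(y,R_0(x))\}.
\]
Under $P_X\times P_Y$, the pair $(Y,R(X))$ has density at most $B^2$. The term in braces is bounded in absolute value both by $2\log B$ and by $B\,\omega(\|R(x)-R_0(x)\|_1)$. So Lemma \ref{lem:gap} gives $\inf_DG(D,R)\le C(\varepsilon_\cD^2+w)$. Insert these three bounds in \eqref{eq:basic}, take expectations, and take the infimum over $R$.
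\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
A continuous function on a cube is a uniform limit of Lipschitz functions. By Fact \ref{F:approx} with $\beta=1$, it is thus an $L_2$ limit of networks for any absolutely continuous law, once the networks are clipped to its range as in Lemma \ref{lem:approx}. Each fixed network obeys the width, depth and size bounds for large $n$. Hence $a(\cN)\to0$ and $\varepsilon_\cD\to0$.

The functions $\log p_R$ are $B^2$-Lipschitz and bounded by $\log B$. By the Arzel\`a--Ascoli theorem, finitely many networks approximate all such functions to any given accuracy, so $\varepsilon_\cQ\to0$. Lastly, $\omega$ can be chosen bounded, independent of $n$, and tending to $0$ at $0$. The last term in Lemma \ref{lem:oracle} then tends to zero with $a(\cR)$, by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use that $\rho_k$ increases with $k$, that $k^{1/k}\le2$, and that for each fixed $\eta>0$,
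\begin{equation}\label{eq:log}
\log n=(2+k/\beta)\log(1/\rho_k)\le C\eta^{-1}k\rho_k^{-\eta}.
\end{equation}

\emph{The representer.} Apply Lemma \ref{lem:approx} to $R_0$, $\cN$ and $P_X$, with $k=d_X$. By \eqref{eq:log} with $\eta=1/8$, the size bound divided by $\log n$ is at least $cM_k\rho_k^{-1/2}/\log^4n\ge cM_k/k^4$. Therefore $a(\cN)\le Cd_0d_X^{(3s+1)/2}\rho_{d_X}$, which proves \eqref{eq:aN}.

We turn to \eqref{eq:general}. Since $\cE(R)\le\MI(Y;X)+\lambda K(R)\le(2+\lambda)\log B$, we may assume that $\gamma^2\rho_d\le1$. Lemma \ref{lem:oracle} applies with $\omega(t)=Bt^{\beta\wedge1}$, and by concavity its last term is at most $Ba(\cR)^{\beta\wedge1}$. It remains to bound each of the other terms by $C\gamma^2\rho_d$.

\emph{The stochastic term.} For every $k$ we have $M_k\ge M_1\ge c\log^3n$, so the ceilings in $\tilde S$ and $\tilde L$ cost only a constant factor. Also $d\le\gamma^2\le1/\rho_d\le n$. Thus
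\[
\cS\le Cd\gamma^2\sqrt{n\rho_d}\,/\log^3n,\qquad \cL\le C\sqrt n\,\rho_d\log n,\qquad \log\cS\le C\log n .
\]
The stochastic term is at most $Cd\gamma^2\rho_d^{3/2}\le C(\gamma^2\rho_d)^{3/2}\le C\gamma^2\rho_d$.

\emph{The discriminators.} If $p\in\cH^\beta(B)$ on $[0,1]^k$ and $p\ge1/B$, then $\log p\in\cH^\beta(Ck)$. This is clear for $s=0$. For $s\ge1$, each derivative of $\log p$ of order $1,\dots,s$ is a sum of at most $C$ signed products of at most $C$ factors. Each factor is $1/p$ or a derivative of $p$ of order at most $s$, and is bounded by $B$. It is also $(\beta-s)$-H\"older with constant $Ck$, either by hypothesis or because it is $B^3\sqrt k$-Lipschitz on a set of diameter $\sqrt k$. This proves the claim.

The claim applies to $p_R$, to $p_{Y|R_0}$ and to its average $p_Y$. So Lemma \ref{lem:approx} applies to $\log p_R$ and to $D_0$, with $A=Ck$ and $m\ge cM_k/\log^4n$. By \eqref{eq:log} with $\eta=1/(32\beta)$, each of $\varepsilon_\cQ$ and $\varepsilon_\cD$ is at most
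\[
Ck^{(3s+3)/2}\rho_k(\log n)^{8\beta/k}\le C(k^{2s+2}\rho_k)^{3/4}\le C(\gamma^2\rho_d)^{3/4},
\]
where $k=d_0$ or $d_Y+d_0$. Their squares are thus at most $C\gamma^2\rho_d$. This proves \eqref{eq:general}, and \eqref{eq:main} follows because $\gamma\ge1$.
\end{proof}

\section{Supporting lemmas}\label{app:supp}

\begin{fact}[\citealp{Sauer}]\label{F:sauer}
A class of sets with VC dimension at most $V$ picks out at most $(N+1)^V$ subsets of any $N$ points, and at most $(eN/V)^V$ subsets if $N\ge V\ge1$.
\end{fact}

\begin{fact}[\citealp{BHLM}]\label{F:pdim}
Fix a real-valued ReLU architecture with $S\ge2$ parameters and $L$ layers, in which a unit may receive input from any earlier layer. The functions it computes have pseudo-dimension at most $CSL\log S$, for a universal $C$.
\end{fact}

\begin{fact}[\citealp{JSLH}, Theorem 3.3 with $N=1$]\label{F:approx}
Let $f\in\cH^\beta(A)$ on $[0,1]^k$, let $M\ge1$ be an integer, and let $\delta>0$. There is a ReLU network $\phi$ of width $\tilde W(k)$ and depth $21(s+1)^2M\lceil\log_2(8M)\rceil$ such that
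\[
|\phi-f|\le18A(s+1)^2k^{s+(\beta\vee1)/2}M^{-2\beta/k}
\]
outside a set of Lebesgue measure at most $\delta$.
\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $m=\lfloor n/2\rfloor$, and let $\nu_m$ be the empirical measure of the independent pairs $W_i=(Z_{2i-1},Z_{2i})$, $i\le m$. Averaging $\nu_mg$ over all $n!$ orderings of the sample gives $\Un g$. By convexity, it suffices to prove the bound with $\nu_m$ in place of $\Un$. We remove the absolute value by letting $g$ range over $\pm\cG=\cG\cup(-\cG)$.

We now follow the offset argument of \citet{LRS}. Write
\[
(\nu_m-\nu)g-t\,\nu g^2=(\nu_m-\nu)\big(g+\tfrac t2g^2\big)-\tfrac t2(\nu_m+\nu)g^2 .
\]
By Jensen's inequality, we may replace $\nu$ by the empirical measure of an independent copy of the pairs. Exchange each $W_i$ with its copy according to an independent random sign $\epsilon_i$. This leaves the last term unchanged, so the expected supremum is at most
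\[
\frac2m\,E\sup_{g\in\pm\cG}\sum_{i=1}^m\psi_i(g(W_i)),\qquad
\psi_i(v)=\epsilon_i\big(v+\tfrac t2v^2\big)-\tfrac t2v^2 .
\]

Condition on the pairs and apply Fact \ref{F:sauer} to the $2m^2$ points $(W_i,j/m)$, $-m\le j<m$. It gives $N\le2(2m^2+1)^V$ vectors $v\in[-1,1]^m$ such that every $(g(W_i))_{i\le m}$, $g\in\pm\cG$, is within $1/m$ of one of them in each coordinate. Since $|\psi_i'|\le3$ on $[-1,1]$, passing to these vectors changes the sum by at most $3$. For each of them, $\cosh x\le e^{x^2/2}$ and $|v_i+\frac t2v_i^2|\le2|v_i|$ give
\[
E_\epsilon\exp\Big\{\frac t4\sum_i\psi_i(v_i)\Big\}\le\exp\sum_i\Big(\frac{t^2(2v_i)^2}{32}-\frac{t^2v_i^2}{8}\Big)=1 .
\]
Summing over $v$ and using Jensen's inequality, we get $E_\epsilon\max_v\sum_i\psi_i(v_i)\le(4/t)\log N$. The expected supremum is therefore at most $(2/m)\{3+(4/t)\log N\}\le CV\log n/(tn)$.
\end{proof}

\begin{lemma}\label{lem:pdim}
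As $D$, $Q$ and $R$ range over $\cD$, $\cQ$ and $\cN$, the functions $D(y,R(x))$, $Q(R(x))$ and $Q(r)$ form three classes of pseudo-dimension at most $C\cS\cL\log\cS$.
\end{lemma}

\begin{proof}
The outputs of $R$ are nonnegative, so they may be regarded as ReLU units. Once the widths of all layers are fixed, Fact \ref{F:pdim} gives the bound $V=C\cS\cL\log\cS$. There are at most $(\cS+1)^{\cL}$ choices of widths. If the union over these choices shatters $N\ge V$ points, then $2^N\le(\cS+1)^{\cL}(eN/V)^V$ by Fact \ref{F:sauer}, and so $N\le CV$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $q\le k$, let $f:[0,1]^k\to[t_0,t_1]^q$ have components in $\cH^\beta(A)$, and let $\mu$ be an absolutely continuous law on $[0,1]^k$. Let $\mathcal F$ be the class of all networks $[0,1]^k\to[t_0,t_1]^q$ with width, depth and size at most $W\ge q\tilde W(k)$, $L\ge\tilde L(k)$ and $S$. If $\mathcal F$ is nonempty, then some $\phi\in\mathcal F$ satisfies
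\[
\max_{j\le q}\|\phi_j-f_j\|_{L_2(\mu)}\le CAk^{(3s+1)/2}m^{-2\beta/k},\qquad m=M_k\wedge(S/\log n).
\]
\end{lemma}

\begin{proof}
Let $x=ck^{-(2s+4)}m$ for a small constant $c$. Since $k^{1/k}\le2$, we have $x^{-2\beta/k}\le Cm^{-2\beta/k}$. If $x<1$, a constant network, whose error is at most $2A$, suffices.

Otherwise apply Fact \ref{F:approx} with $M=\lfloor x\rfloor\ge x/2$ to each component. Run the $q$ networks in parallel, and clip each output with one more layer, $t\mapsto t_0+\sigma(t-t_0)-\sigma(t-t_1)$. The width is $q\tilde W(k)\le Ck^{s+2}$. For small $c$, the depth is at most $\tilde L(k)$ because $M\le cM_k$, and the size is at most $Ck^{2s+4}M\log n\le S$. On the exceptional set the error is at most $t_1-t_0$, and the $\mu$-measure of that set tends to zero with $\delta$. The bound follows since $s+(\beta\vee1)/2\le(3s+1)/2$.
\end{proof}

\end{document}
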